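# Logarithmic Limits of Density Ratio-based Causal Discovery from Continuous-Discrete Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the causal direction between a continuous variable $X$ and a discrete variable $Y$ can be learned in the model of Maeda, Shimizu and Matsui (2025). In that model, $X\to Y$ is a noisy threshold mechanism and $Y\to X$ has generalized normal mixture conditionals. The direction is identifiable outside a null set of mixture parameters. We show that, even on average over these parameters, the best possible error with $n$ observations can decay only logarithmically. For components of fixed shape $\beta>1$, it is asymptotic to $C(\log n)^{-1/\beta}$, where $C$ is an explicit integral over the null set. For $L$ components with free shapes bounded by $B>1$, it has exact order $(\log n)^{-2/B}(\log\log n)^{-(L-1)}$. On the full parameter space, it decays more slowly than every power of $1/\log n$. We also characterize the fixed shapes that permit a polynomial rate. A rank-based rule with no tuning parameters attains the upper bounds. In a Gaussian example with ordinary parameter ranges, the optimal error still exceeds 5% at $n=10^{40}$.

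## 1 Introduction

Suppose that a continuous measurement and a binary status are dependent, and that we wish to know which drives the other. An identifiability theorem says that their joint distribution contains the answer. Whether a sample contains it depends on where in the distribution the evidence lies.

Maeda et al. (2025) base their method, DRCD, on the ratio of the conditional densities of $X$ given $Y$. For binary $Y$, a threshold mechanism $X\to Y$ makes this ratio monotone. Under $Y\to X$ with generalized normal mixture conditionals, they prove that the ratio is non-monotone for almost every parameter. Their proof compares the two densities as $|x|\to\infty$ and gives no rate.

One might hope to strengthen this result to a polynomial error bound for randomly drawn parameters. We show that this is impossible in most of the model, and we find the bounds that hold instead. Our contributions are the following.

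- For fixed shapes, we characterize when a polynomial rate is possible. When the heaviest tails of the two classes have the same shape $\beta>1$, we obtain the optimal error with its exact constant (Theorem 1).
- For free shapes, we obtain the exact order of the optimal error (Theorem 2). Without a bound on the shapes, error $\varepsilon$ requires more than $\exp(\varepsilon^{-s})$ observations, for every $s$, as $\varepsilon\to0$ (Corollary 1).
- We show that a faster rule loses every convergence rate under $X\to Y$, even when cause and mechanism are drawn independently (Corollary 2).
- We prove the same orders when $Y$ has more than two values (Theorem 3). The monotonicity lemma of Maeda et al. fails there, and we supply a substitute.

The reason for the slow rates is visible in the simplest case. If two components of shape $\beta>1$ have scales that differ by $\Delta$, their ratio turns at distance of order $1/\Delta$. A sample reaches only to distance of order $(\log n)^{1/\beta}$. Thus a layer of width $(\log n)^{-1/\beta}$ around the null set looks like $X\to Y$.

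All proofs are in Appendix A.

## 2 Related Studies

**Identifiability for mixed data.** Janzing et al. (2009), Zeng et al. (2022) and Yao et al. (2025) orient mixed pairs by restricting the conditional distributions. Maeda et al. (2025) allow conditionals of different shapes and scales. Mishra and Mitra (2026) prove identifiability at every parameter for a different model, which joins ordered logit and exponential family variables. These identifiability results concern the population distribution. We know of no earlier error rate, upper or lower, for the model studied here.

**Volumes of nearly unidentifiable parameters.** Robins et al. (2003) showed that causal procedures can be pointwise consistent when none is uniformly consistent. Closest in spirit to our work are Uhler et al. (2013) and Lin et al. (2014), from whom we take the idea of measuring a thickened null set. For Gaussian graphs, Lin et al. find strong-unfaithfulness volumes asymptotic to $Ct^{\ell}(\log 1/t)^{m-1}$. These decay polynomially at the statistical resolution $t\asymp n^{-1/2}$. Our rates are logarithmic and bound all decision rules.

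**Monotone likelihood ratios.** It is well known in ROC analysis that two normal densities with unequal variances have a non-monotone ratio, and that the defect is often unnoticeable (Metz and Pan, 1999; Hillis and Berbaum, 2011). This is the two-Gaussian case of the observation above. Our decision rule is a simple multiscale test in the manner of Dümbgen and Spokoiny (2001), and our lower bounds use Le Cam's two-point comparison. What is new is the determination of the optimal error over the mixture families.

## 3 Preliminaries

Let $Y\in\{0,\dots,K-1\}$, and let $X$ have density $p_X$. **We take $K=2$ unless we say otherwise.** Monotone means non-decreasing or non-increasing.

**Definition 1 (Log odds).** Put $\eta(x)=P(Y=1\mid X=x)$ and $\lambda=\log\frac{\eta}{1-\eta}$. The density ratio is a constant multiple of $e^{\lambda}$. For general $K$, put $\zeta_y(x)=P(Y\ge y\mid X=x)$ for $1\le y<K$.

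**Definition 2 (Hidden laws).** For any $K$, a law is *$n$-hidden* if there is a compact interval $I$ with $P(X\notin I)\le 1/(n\log n)$ on which the $\zeta_y$ are all non-decreasing or all non-increasing.

**Definition 3 (Visible laws).** A law has an *$n$-visible rise* if there are intervals $I<I'$, each of probability at least $v$, such that
$$\inf_{I'}\eta-\sup_I\eta\ge d>0,\qquad nvd^2\ge100\log n .$$
A visible fall is defined symmetrically. A law is *$n$-visible* if it has both.

Suppose that $p_X\ge v$ and $\eta'\ge d>0$ on an interval of length $\ell$. Its outer thirds give a visible rise whenever
$$nvd^2\ell^3\ge2700\log n. \tag{1}$$
The same criterion applies to falls.

## 4 Model

### 4.1 The model where $X$ causes $Y$

Let $\mathcal T$ be the threshold class of Maeda et al. Its members satisfy
$$Z_s=\mathbb I[f_s(X)+\xi_s\ge0],\qquad Y=q(Z_1,\dots,Z_m).$$
The $f_s$ are monotone and non-constant. Each $\xi_s$ is continuous, and the noise vector is independent of $X$. We keep both of their assumptions:

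- *Separability.* For any two values of $Y$, some $Z_s$ always equals $0$ on one and $1$ on the other.
- *No location shift.* No two conditionals of $X$ given $Y$ are nonzero translates of each other.

For binary $Y$, separability forces $Y=Z_s$ or $Y=1-Z_s$ for some $s$, so $\eta$ is monotone.

### 4.2 The model where $Y$ causes $X$

Partition the components $1,\dots,L$ into nonempty classes $J_y$. Under $P_\theta$, the joint density at $(x,y)$ is
$$m_y(x)=\sum_{i\in J_y}w_i\varphi_i(x),\qquad \varphi_i=\frac{\beta_i\,e^{-h_i}}{2\alpha_i\Gamma(1/\beta_i)},\qquad h_i(x)=\Big|\frac{x-\mu_i}{\alpha_i}\Big|^{\beta_i}.$$
Here $w_i=p_y\omega_i$, where $p_y=P(Y=y)$ and $(\omega_i)_{i\in J_y}$ are the mixture weights.

The parameter $\theta$ ranges over a compact set $\Omega$. The class probabilities and mixture weights range over their simplices, the locations over a nondegenerate interval, and the scales over $[a_0,a_1]$ with $0<a_0<a_1$. We treat both settings of Lemma 2 of Maeda et al.

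**Case 1: Fixed shapes.** The $\beta_i$ are given positive constants.

**Case 2: Free shapes.** Each $\beta_i$ ranges over $[b,B]$, where $0<b<B$ and $B>1$.

The prior $\Pi$ has a continuous positive density $\pi$ on $\Omega$. Unless indicated otherwise, constants $c,C>0$ and the meaning of "large $n$" do not depend on $\theta$. We write
$$\beta_*=\min_i\beta_i,\qquad H_i(r)=(r/\alpha_i)^{\beta_i},\qquad W=1+\log(1/\min_iw_i).$$
Since $\Pi(W>t)\le Ce^{-t/2}$, the variable $W$ has finite moments. Call $\theta$ *regular* if $W\le(\log n)/20$. The irregular parameters have mass $O(n^{-1/40})$.

### 4.3 The optimal error

A rule $\psi$ maps $n$ independent observations to a direction. It may be randomized and may know $\Pi$. Define
$$\mathcal E_n=\inf_\psi\Big\{\sup_{Q\in\mathcal T}Q^n(\psi\text{ says }Y\to X)+\int P_\theta^n(\psi\text{ says }X\to Y)\,d\Pi(\theta)\Big\}.$$
This is the finite-sample form of the identifiability statement, which covers every threshold model and almost every mixture. Requiring a rule to recognize independence or location shifts as well cannot reduce this error.

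## 5 Quantitative Genericity Analysis

### 5.1 Parameters that are not visible

Maeda et al. show that monotonicity forces the heaviest tails of the two classes to agree. The first lemma is a quantitative version. Let $H^y(r)=\min_{i\in J_y}H_i(r)$, and put
$$R_n=a_0\big(\tfrac14\log n\big)^{1/\beta_*},\qquad \varepsilon_n=(\log n)^{-1/\max(\beta_*,1)}.$$

**Lemma 1 (Tail matching).** *For large $n$, every regular $\theta$ that is not $n$-visible satisfies*
$$\Big|\log\frac{H^0(r)}{H^1(r)}\Big|\le C\Big(\frac1r+\frac W{\log n}\Big)\le C'W\varepsilon_n\qquad\text{for all }r\in[2^{-L^2}R_n,R_n]. \tag{2}$$

### 5.2 Parameters that are hidden

Let $j\in J_0$ and $k\in J_1$. We say that $(j,k)$ *$\gamma$-dominates at $r$* if $w_j,w_k\ge\gamma$, if $H_i(r)\ge(1+\gamma)H_j(r)$ for all other $i\in J_0$, and if $H_i(r)\ge(1+\gamma)H_k(r)$ for all other $i\in J_1$. Put
$$D(r)=\log\frac{\beta_jH_j(r)}{\beta_kH_k(r)},\qquad S(x)=(\beta_k-1)\mu_k-(\beta_j-1)\mu_j+xD(|x|).$$

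**Lemma 2 (Slope in the tails).** *Suppose all shapes are at least $1$. For each $\gamma\in(0,1)$ there are $x_\gamma,c_\gamma>0$ with the following property. If $|x|\ge x_\gamma$, if $(j,k)$ $\gamma$-dominates at $|x|$, and if $|S(x)|\ge\gamma$, then $\lambda'(x)$ has the sign of $S(x)$ and $|\lambda'(x)|\ge c_\gamma/|x|$.*

**Lemma 3 (Volume of hidden parameters).** *Let $K\ge2$. For large $n$, the $n$-hidden parameters have Lebesgue measure at least*

- *$c(\log n)^{-1/\beta_*}$, if the shapes are fixed and $\beta_*>1$ occurs in both $J_0$ and $J_{K-1}$;*
- *$c(\log n)^{-2/B}(\log\log n)^{-(L-1)}$, if the shapes are free.*

*These bounds hold inside a fixed compact set on which all weights are positive.*

## 6 Limits of Identifiability

### 6.1 Imitation by a threshold model

**Lemma 4 (Threshold imitation).** *Let $K\ge2$. Suppose that under $P_\theta$ the $\zeta_y$ are all non-decreasing, or all non-increasing, on a nondegenerate compact interval $I$. Then some $Q\in\mathcal T$ has $\mathrm{TV}(P_\theta,Q)\le P_\theta(X\notin I)$. Consequently,*
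$$\mathcal E_n\ge(1-1/\log n)\,\Pi(n\text{-hidden}). \tag{3}$$

### 6.2 Optimal rates

For fixed shapes, let $J_y^*=\{i\in J_y:\beta_i=\beta_*\}$. For $j\in J_0^*$ and $k\in J_1^*$, let $\mathcal M_{jk}$ be the set of $\theta\in\Omega$ for which the density ratio is monotone and $\alpha_j=\alpha_k$ exceeds every other scale in $J_0^*\cup J_1^*$. This is a piece of the null set of Maeda et al. On the hyperplane $\alpha_j=\alpha_k$, let $d\theta^\circ$ be Lebesgue measure in all coordinates except $\alpha_k$.

**Theorem 1 (Fixed shapes).**

*(a) If $\beta_*>1$ occurs in both classes, then*
$$\lim_{n\to\infty}(\log n)^{1/\beta_*}\,\mathcal E_n=2\Big(1-\frac1{\beta_*}\Big)\sum_{j\in J_0^*,\,k\in J_1^*}\int_{\mathcal M_{jk}}|\mu_j-\mu_k|\,\pi(\theta^\circ)\,d\theta^\circ\ \in(0,\infty).$$

*(b) If $\beta_*=1$ occurs in both classes, and in at least three components in total, then for large $n$,*
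$$c(\log n)^{-(L-1)}\le\mathcal E_n\le C(\log n)^{-2}.$$

*(c) In every other case, $\mathcal E_n=O(n^{-c})$ for some $c>0$.*

Gaussian mixtures therefore have error of order $(\log n)^{-1/2}$, whatever the number of components. Laplace components lie on the boundary. One per class gives a polynomial rate, and adding a third changes the order to exactly $(\log n)^{-2}$.

**Theorem 2 (Free shapes).** *With shapes ranging over $[b,B]$,*
$$\mathcal E_n\asymp(\log n)^{-2/B}(\log\log n)^{-(L-1)}.$$

The original model places no bound on the shapes.

**Corollary 1 (The full model).** *Let $\Pi$ have a continuous positive density on the whole open parameter space, with $\mu_i\in\mathbb R$ and $\alpha_i,\beta_i\in(0,\infty)$. Then $\mathcal E_n\to0$, but $(\log n)^s\mathcal E_n\to\infty$ for every $s>0$.*

### 6.3 Independent mechanisms

The law $Q$ in Lemma 4 coordinates the cause with the mechanism. One might try to escape the lower bound by assuming that the two are drawn independently. That assumption alone does not help.

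**Corollary 2 (The cost of a faster rule).** *In the setting of Theorem 1(a) or Theorem 2, let $\psi_n$ have average error $o(\mathcal E_n)$ under $Y\to X$. Let $\gamma_n\to0$ be arbitrary. Then there is a prior on $\mathcal T$, with a fixed noise law and independently drawn $p_X$ and $f$, under which $\psi_n$ has average error at least $\gamma_n$ for infinitely many $n$.*

### 6.4 More than two values

Lemma 3 of Maeda et al. asserts that every pairwise density ratio is monotone under $X\to Y$. This fails for $K=3$. Take independent standard logistic noises, $f_1(x)=x$, $f_2(x)=2x$ and $Y=Z_1(1+Z_2)$. Separability holds, but the ratio of class $1$ to class $0$ is proportional to $e^x/(1+e^{2x})$.

The following weaker property does hold throughout $\mathcal T$. For every $y$, and all $x_1<x_2<x_3$ in a set of full probability,
$$P(Y\ne y\mid x_2)\le P(Y\ne y\mid x_1)+P(Y\ne y\mid x_3). \tag{4}$$

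**Theorem 3 (Any number of values).** *Theorem 2 holds for every $K\ge2$. If the shapes are fixed and $\beta_*>1$ occurs in at least two classes, then $\mathcal E_n\asymp(\log n)^{-1/\beta_*}$.*

For $K\ge3$, the lower bound uses an ordinal model whose thresholds share one noise variable. The definition of $\mathcal T$ permits this.

## 7 Method

The following rule attains all upper bounds in Theorems 1 and 2, including the exact constant. It does not use the prior, the shapes or the number of components.

**Algorithm 1 (Block scan).**

1. Sort the observations by $X$.
2. For each block $G$ of consecutive observations, compute the mean $\bar Y_G$ and the interval $\bar Y_G\pm\sqrt{2\log n/|G|}$.
3. Record a *rise* if the interval of some block lies strictly above that of an earlier, disjoint block. Record a *fall* if one lies strictly below.
4. Return $Y\to X$ if both were recorded. Otherwise return $X\to Y$.

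**Lemma 5 (Error of the block scan).** *Let $n\ge2$. Algorithm 1 errs with probability at most $2n^{-2}$ under every $Q\in\mathcal T$, and at most $3n^{-2}$ under every $n$-visible $P_\theta$. Hence*
$$\mathcal E_n\le\Pi(\text{not }n\text{-visible})+5n^{-2}. \tag{5}$$

## 8 A Numerical Example

Take one Gaussian per class and $p_1$ uniform on $(0,1)$. Independently, draw the means uniformly from $[-2,2]$ and the standard deviations uniformly from $[0.5,2]$. These are the ranges used in the simulations of Maeda et al.

**Proposition 1 (A non-asymptotic bound).** *Put $t=\sqrt{2\log n}$. For every $n\ge2$,*
$$\mathcal E_n\ge\frac{8}{9(t+3)}\Big(1-\frac1{t\sqrt{2\pi}}\Big),$$
*and the ratio of the two sides tends to $1$.*

| $n$ | $10^3$ | $10^6$ | $10^{12}$ | $10^{40}$ |
|---|---|---|---|---|
| Lower bound on $\mathcal E_n$ | 11.8% | 9.9% | 8.0% | 5.2% |

The non-location-shift experiment of Maeda et al. does not probe this effect. It fixes the ratio of scales between the classes at two, and it has exactly one Laplace component per class.

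## 9 Conclusion

Generic identifiability by density ratios yields only logarithmic accuracy for Gaussian mixtures, and less than that in the full generalized normal model. Better estimators of the ratio cannot change this. A polynomial guarantee requires a further restriction, such as a margin between the tails or the shapes in Theorem 1(c).

Some questions remain open. The bounds in Theorem 1(b) match only for $L=3$. We have not determined the constant in Theorem 2, or the rate for $K\ge3$ when the threshold noises must be mutually independent.

## Appendix A: Proofs

For $i\in J_y$, put $q_i=w_i\varphi_i/m_y$. Wherever the $h_i$ are differentiable,
$$\lambda'=F_0-F_1,\qquad F_y=\sum_{i\in J_y}q_ih_i',\qquad \eta'=\eta(1-\eta)\lambda'. \tag{6}$$
Under $\varphi_i$, the variable $h_i(X)$ is Gamma with shape $1/\beta_i$ and scale $1$. For $\beta_i\ge1$ it is stochastically at most a standard exponential, so
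$$\int_{\{h_i\ge t\}}\varphi_i\le e^{-t}. \tag{7}$$

### A.1 Proof of Lemma 1

Fix $r$ in the stated range. By symmetry, assume $H:=H^1(r)\le H^0(r)$. For large $n$ we have $r\ge a_1$, so
$$c\log n\le(r/a_1)^{\beta_*}\le H\le\tfrac14\log n.$$
On the two outer intervals $r\le|x|\le r+1$, we have $h_i(x)=H_i(r)(1+O(1/r))$. Therefore, for regular $\theta$,
$$p_X(x)\ge c\,e^{-W-H(1+C/r)}\ge n^{-1/3},$$
$$\lambda(x)\ge H^0(r)(1-C/r)-H(1+C/r)-CW.$$
On $[0,1]$, we have $p_X\ge c$ and $|\lambda|\le V:=W+C_0$ for a constant $C_0>0$.

Suppose that $H^0(r)/H\ge1+C_1(1/r+W/H)$. On the outer intervals,
$$\lambda\ge\tfrac12C_1(H/r+W)-2CH/r-CW\ge V+2,$$
provided that the constant $C_1$ is large. Thus
$$1-\eta\le e^{-V-2}\ \text{ on both outer intervals},\qquad 1-\eta\ge\tfrac12e^{-V}\ \text{ on }[0,1]. \tag{8}$$
This gives a fall and a rise with $v=n^{-1/3}$ and $d\ge cn^{-1/20}$, so $\theta$ is visible.

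The contradiction, together with $H\ge c\log n$, proves the first inequality in (2). The second follows from $r\ge c(\log n)^{1/\beta_*}$ and $W\ge1$. ∎

### A.2 Proof of Lemma 2

Constants here may depend on $\gamma$. For large $|x|$, every component has $h_i\ge c|x|$ and $c\le|h_i'|\le h_i$.

Let $i\in J_0\setminus\{j\}$. Domination gives $h_i\ge(1+\gamma/2)h_j$, and hence $q_i\le Ce^{h_j-h_i}\le Ce^{-\gamma h_i/3}$. It follows that
$$q_i|h_i'-h_j'|\le Ch_ie^{-\gamma h_i/3}=O(x^{-2}).$$
The same holds in $J_1$. By (6), $\lambda'=h_j'-h_k'+O(x^{-2})$.

For large $|x|$, we have $h_i'(x)=\beta_iH_i(|x|)\,x^{-1}(1-\mu_i/x)^{\beta_i-1}$. Consequently,
$$\Delta:=\log(h_j'/h_k')=S(x)/x+O(x^{-2}).$$
So $\Delta$ has the sign of $S(x)/x$, and $|\Delta|\ge\gamma/(2|x|)$.

Finally, $h_j'-h_k'=h_k'(e^\Delta-1)$, where $h_k'$ has the sign of $x$ and $|e^\Delta-1|\ge\frac12\min(|\Delta|,1)$. This term has the sign of $S(x)$ and size at least $c/|x|$, which dominates the remainder. ∎

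### A.3 Proof of Lemma 3

**Step 1: The set.** Choose $j\in J_0$ and $k\in J_{K-1}$, both of shape $\beta_*$ in the fixed case. Let $\beta=\beta_*$ in the fixed case and $\beta=B$ in the free case. Choose $\theta^*\in\Omega$ such that:

- $w_j=w_k=\frac12$ and $\delta:=\mu_k-\mu_j>0$;
- $\alpha_j=\alpha_k\in(a_0,a_1)$, and all other scales are smaller;
- in the free case, all shapes equal $B$.

For a small constant $\kappa$ and large $R$, consider the $\theta$ that lie within $\kappa$ of $\theta^*$ in every coordinate and satisfy $|D(R)|\le\kappa/R$. In the free case, also require
$$|\beta_j-\beta_k|\le\kappa/R,\qquad \beta_i\ge B-\kappa/\log R\quad\text{for all }i.$$

**Step 2: Monotonicity on $[-R,R]$.** Since $D(r)=D(R)-(\beta_j-\beta_k)\log(R/r)$,
$$r|D(r)|\le\kappa\,\frac rR\Big(1+\log\frac Rr\Big)\le\kappa\qquad(0<r\le R).$$
For small $\kappa$, this gives $S(x)\ge(\beta-1)\delta/2$ on $0<|x|\le R$.

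For $i\notin\{j,k\}$, $l\in\{j,k\}$ and $a_1\le r\le R$, write
$$H_i(r)/H_l(r)=(r/\alpha_i)^{\beta_i-\beta_l}(\alpha_l/\alpha_i)^{\beta_l}.$$
The first factor is at least $1$ in the fixed case and at least $e^{-2\kappa}$ in the free case. The ratio therefore exceeds $1+\gamma$ for some $\gamma>0$ that does not depend on the small constant $\kappa$.

Fix $y$, and merge the classes into $\{Y<y\}$ and $\{Y\ge y\}$. After decreasing $\gamma$ if necessary, Lemma 2 shows that the merged log odds has positive derivative on $x_\gamma\le|x|\le R$.

At $\theta^*$, this derivative equals $h_j'-h_k'$, which is positive everywhere by strict convexity. It is jointly continuous in $(\theta,x)$ near $\theta^*$, because all shapes exceed $1$. For small $\kappa$ it is therefore positive on $[-x_\gamma,x_\gamma]$ as well. Thus every $\zeta_y$ increases on $[-R,R]$.

**Step 3: Tail mass.** For $|x|\ge R$, every component has $h_i(x)\ge cR^\beta$. Take $R=\Lambda(\log n)^{1/\beta}$ with $\Lambda$ a large constant. By (7), $P_\theta(|X|>R)\le n^{-2}$, so $\theta$ is hidden.

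**Step 4: Volume.** Choose all coordinates other than $\alpha_k$ and the shapes within $\kappa/2$ of $\theta^*$, keeping the weights bounded away from zero. This contributes a constant volume.

In the free case, the $L-1$ shapes other than $\beta_k$ contribute $(\kappa/\log R)^{L-1}$. The shape $\beta_k$ then contributes at least $\kappa/R$.

In both cases, $D(R)$ is affine in $\log\alpha_k$ with slope $\beta_k$, and it vanishes within $O(\log R/R)$ of $\log\alpha_j$. So $\alpha_k$ contributes at least $c/R$. Multiplying these factors proves both bounds. ∎

### A.4 Proof of Lemma 4

By reflection, assume that the $\zeta_y$ are non-decreasing on $I$. Let $f_y$ equal $\zeta_y$ on $I$, $0$ to its left and $1$ to its right. Keep the law of $X$, take $\xi$ uniform on $[-1,0]$, and set
$$Z_y=\mathbb I[f_y(X)+\xi\ge0],\qquad Y=\sum_yZ_y.$$
Call this law $Q$. Since $f_1\ge f_2\ge\cdots$, we have $Z_y=\mathbb I[Y\ge y]$, which gives separability.

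The first and last conditionals of $X$ are supported on opposite half-lines, and the others have support $I$. No two are nonzero translates, so $Q\in\mathcal T$. The laws $Q$ and $P_\theta$ agree on $\{X\in I\}$, which proves the total variation bound.

Let a rule have worst-case error $\tau$ on $\mathcal T$. Its error under $P_\theta$ is at least $1-\tau-nP_\theta(X\notin I)$. If $nP_\theta(X\notin I)\le e$ for all $\theta$ in a set $A$, with $I$ depending on $\theta$, then the total error is at least
$$\tau+\Pi(A)(1-\tau-e)\ge\Pi(A)(1-e). \tag{9}$$
Taking $e=1/\log n$ proves (3). ∎

### A.5 Proof of Lemma 5

Condition on the values of $X$. By Hoeffding's inequality, the interval of a given block misses the average of $\eta$ over that block with probability at most $2n^{-4}$. So all intervals cover their averages with probability at least $1-2n^{-2}$. On this event, a monotone $\eta$ cannot produce both a rise and a fall.

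Now let the law be visible. By the Chernoff bound, each of its four intervals contains at least $nv/2$ observations, except with probability $e^{-nv/8}\le n^{-12}$. The corresponding blocks have radii at most $\sqrt{4\log n/(nv)}\le d/5$. On the coverage event, their confidence intervals are separated by at least $d/5$. Both the rise and the fall are then recorded. ∎

### A.6 Proof of Theorem 1(a)

Write $\beta=\beta_*$ and $N=(\log n)^{1/\beta}$. We rescale a neighbourhood of each hyperplane $\alpha_j=\alpha_k$, classify almost every rescaled parameter as eventually hidden or eventually visible, and integrate.

**Step 1: Rescaling.** Let $\Omega_{jk}$ be the set on which $j$ has the largest scale in $J_0^*$ and $k$ has the largest in $J_1^*$. These sets partition $\Omega$ up to a null set.

Given $\theta^\circ$ with $\alpha_j=\alpha_k=\alpha$, and $u\in\mathbb R$, obtain $\theta_n$ by replacing $\alpha_k$ with $\alpha+u/N$. For any event $A$,
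$$N\,\Pi(A\cap\Omega_{jk})=\iint\mathbb I[\theta_n\in A\cap\Omega_{jk}]\,\pi(\theta_n)\,du\,d\theta^\circ. \tag{10}$$
For almost every $\theta^\circ$, either $\theta_n\notin\Omega_{jk}$ eventually, or $\theta^\circ$ is interior to $\Omega_{jk}$ and $\delta:=\mu_k-\mu_j\ne0$. Only the second case contributes. There, for some $\gamma>0$, the pair $(j,k)$ $\gamma$-dominates at all large radii, uniformly near $\theta^\circ$.

**Step 2: For almost every $\theta^\circ$, monotonicity implies that $\lambda'$ has no zero.** Suppose $x$ is not a location of class $y$. We claim that $F_y(x)$ has a nonzero gradient in the weights and locations of that class.

Since $F_y$ is unchanged when the weights are rescaled, we may treat them as unconstrained. Then $\partial F_y/\partial\log\omega_i=q_i(h_i'-F_y)$. If these derivatives all vanish, the $h_i'(x)$ in the class are equal, and $\partial F_y/\partial\mu_i=-q_ih_i''(x)\ne0$. This proves the claim.

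Hence $0$ is a regular value of the smooth map $(\theta^\circ,x)\mapsto\lambda'(x)$ on the open set where $x$ is not a location. The parametric transversality theorem (Guillemin and Pollack, 1974, Chapter 2) states that a regular value of a smooth family is a regular value of almost every member. So for almost every $\theta^\circ$, each zero of $\lambda'$ away from the locations is a sign change.

It remains to consider $x=\mu_i$. The locations are distinct almost everywhere. Applying the claim to the class that does not contain $i$ shows that $\{\lambda'(\mu_i)=0\}$ is a null set.

**Step 3: Classification.** Fix $(\theta^\circ,u)$. Constants in this step may depend on them. At $\theta_n$,
$$S(s\alpha N)=(\beta-1)\delta+\beta s\alpha N\log\Big(1+\frac u{\alpha N}\Big)\longrightarrow(\beta-1)\delta+\beta us, \tag{11}$$
uniformly for bounded $s$. Put $u_0=(1-1/\beta)|\delta|$.

*(i) The ratio at $\theta^\circ$ is not monotone.* By continuity, a fixed rise and a fixed fall persist near $\theta^\circ$. So $\theta_n$ is eventually visible.

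*(ii) $|u|>u_0$.* By (11) and Lemma 2, on a fixed unit interval far from the origin, $\eta'$ has the sign of $\delta$ and is bounded away from zero.

Choose $0<|s|<1$ such that the limit in (11) has the sign of $-\delta$. On $[s\alpha N,s\alpha N+1]$, Lemma 2 shows that $\lambda'$ has that sign and $|\lambda'|\ge c/N$. Both $m_0$ and $m_1$ equal $n^{-|s|^\beta+o(1)}$ there. Hence $\eta(1-\eta)\ge n^{-o(1)}$ and $|\eta'|\ge n^{-o(1)}$.

Since $|s|<1$, criterion (1) holds on both intervals. So $\theta_n$ is eventually visible.

*(iii) $|u|<u_0$, and $\lambda'$ has no zero at $\theta^\circ$.* Choose $s>1$ with $\beta|u|s<(\beta-1)|\delta|$. By (11) and Lemma 2, with $\gamma$ small enough, $\lambda'$ at $\theta_n$ eventually has no zero on $x_\gamma\le|x|\le s\alpha N$. By uniform convergence, it eventually has none on $[-x_\gamma,x_\gamma]$. Being continuous, it has constant sign on $[-s\alpha N,s\alpha N]$.

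By (7), the mass outside this interval is at most $n^{-s^\beta+o(1)}$. So $\theta_n$ is eventually hidden.

**Step 4: Integration.** Put $C_{jk}=\int_{\mathcal M_{jk}}2u_0\,\pi\,d\theta^\circ$. By (10), Step 2, case (iii) and Fatou's lemma,
$$\liminf N\,\Pi(\{\text{hidden}\}\cap\Omega_{jk})\ge C_{jk}.$$

Next let $A$ be the set of regular parameters that are not visible. On $\Omega_{jk}$, we have $H^0=H_j$ and $H^1=H_k$ at all large radii, uniformly. Lemma 1 therefore shows that the integrand in (10) is at most $C\,\mathbb I[|u|\le CW]$, which is integrable. Cases (i) and (ii) and the reverse Fatou lemma give
$$\limsup N\,\Pi(A\cap\Omega_{jk})\le C_{jk}.$$

The irregular parameters have mass $o(1/N)$. Summing over $(j,k)$ and applying (3) and (5) gives the limit. It is positive by Lemma 3. ∎

### A.7 Proof of Theorem 1(b)

For a Laplace component, write $\rho_i=1/\alpha_i$.

**Upper bound.** Partition $\Omega$ according to the Laplace components $j\in J_0$ and $k\in J_1$ with the smallest rates. For each other Laplace component $i$, let $g_i\ge0$ be the excess of its rate over the smallest rate in its class.

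Let $\theta$ be regular, and put $r=\kappa\log n$ for a small constant $\kappa$. On $r\le|x|\le r+1$, these other Laplace components satisfy $q_i\le\min(1,Ce^{W-g_ir})$. Components of shape greater than $1$ have $h_i\ge c(\log n)^{\beta_i}$, so they change $\lambda'$ by $o(1/n)$. By (6),
$$|\lambda'(x)-\operatorname{sgn}(x)(\rho_j-\rho_k)|\le\Delta+\frac1n,\qquad \Delta=\sum_ig_i\min(1,Ce^{W-g_ir}).$$
For small $\kappa$, we also have $n^{-1/10}\le m_y(x)\le C$ there, so $\eta(1-\eta)\ge cn^{-1/10}$.

If $|\rho_j-\rho_k|\ge\Delta+n^{-1/10}$, then $\eta'$ has opposite signs on the two intervals and $|\eta'|\ge cn^{-1/5}$. By (1), $\theta$ is visible.

Now use $\rho_j,\rho_k$ and the $g_i$ as coordinates. The prior density remains bounded, and $\Delta$ does not depend on $\rho_j$. Integrate over $\rho_j$ first, and then use
$$\int_0^\infty g\min(1,Ce^{W-gr})\,dg\le C'W^2/r^2.$$
This gives
$$\Pi(\text{not visible})\le C\,(|J_0^*|+|J_1^*|-2)(\log n)^{-2}+O(n^{-1/40}). \tag{12}$$
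The upper bound follows from (5).

**Lower bound.** After relabelling, components $1,2\in J_0$ and $3\in J_1$ are Laplace. Choose $\theta^*$ with $w_1=w_2=w_3=\frac13$ and $\mu_1<\mu_2<\mu_3$. Give these three components a common scale $1/\rho\in(a_0,a_1)$, and give all others smaller scales. Let $t=\rho(\mu_2-\mu_1)>0$, evaluated at $\theta^*$.

Consider the $\theta$ within $\kappa$ of $\theta^*$ for which
$$\rho_3-\rho_1,\ \rho_2-\rho_3\in\Big[\frac\kappa R,\frac{\kappa(1+\kappa)}R\Big],\qquad w_i\le\frac{\kappa^2}R\quad(i>3).$$
For fixed $\kappa$, this set has prior mass at least $cR^{-(L-1)}$.

For $i>3$ and $l\le3$, the function $\varphi_i(1+|h_i'|)/\varphi_l$ is bounded, uniformly in $x$ and in small $\kappa$. Deleting the components $i>3$ therefore changes $\lambda'$ by $O(\kappa^2/R)$. After this deletion, (6) gives the following.

- On $(\mu_1,\mu_2)$, we have $\lambda'=2\rho q_1+O(\kappa)$, with $q_1\ge c$. On $(\mu_2,\mu_3)$, we have $\lambda'=2\rho+O(\kappa)$.
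- On $(\mu_3,R]$, we have $q_2/q_1=e^t(1+O(\kappa))$. Hence
$$\lambda'=q_2(\rho_2-\rho_3)-q_1(\rho_3-\rho_1)=\frac\kappa R\big(\tanh(t/2)+O(\kappa)\big).$$
- On $[-R,\mu_1)$, we have $q_2/q_1=e^{-t}(1+O(\kappa))$. Here $\lambda'=q_1(\rho_3-\rho_1)-q_2(\rho_2-\rho_3)$, which satisfies the same estimate.

For small $\kappa$, the original $\lambda$ is thus increasing on $[-R,R]$. Take $R=\Lambda\log n$ with $\Lambda$ large. By (7), these parameters are hidden, and (3) completes the proof. ∎

### A.8 Proof of Theorem 1(c)

By (5), it suffices to bound the mass of parameters that are not visible. There are three cases.

**The shape $\beta_*$ occurs in only one class.** The left side of (2) tends to infinity uniformly, while the middle expression is bounded for regular $\theta$. So every regular $\theta$ is visible for large $n$.

**The shape $\beta_*=1$ occurs exactly once in each class.** The first term of (12) vanishes.

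**The shape $\beta_*$ is less than $1$.** Let $\beta_j=\beta_*$, and put $t=n^{-\kappa}$ and $\ell=t^{3/(1-\beta_*)}$. Outside a set of prior mass $O(t^{1/2})$, all $w_i\ge t$ and all other locations are at distance at least $t$ from $\mu_j$.

For $0<|x-\mu_j|<\ell$, we then have $q_j|h_j'|\ge ct\,\ell^{\beta_*-1}=ct^{-2}$. Every other term in (6) is $O(1/t)$. So $\lambda'$ has opposite signs on the two sides of $\mu_j$, and $|\lambda'|\ge1$. Also $p_X\ge c$ and $\eta(1-\eta)\ge ct$ there. Criterion (1) holds when $\kappa$ is a small constant. ∎

### A.9 Proof of Theorem 2

The lower bound follows from Lemma 3 and (3).

For the upper bound, let $\theta$ be regular and not visible. Consider the radii $r_s=2^{-s}R_n$ for $s=0,\dots,L^2$. At two of them, the minima $H^0,H^1$ are attained by the same pair $(j,k)$. By (2), at both radii,
$$|(\beta_j-\beta_k)\log r_s-\beta_j\log\alpha_j+\beta_k\log\alpha_k|\le CW\varepsilon_n. \tag{13}$$
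Subtracting gives $|\beta_j-\beta_k|\le CW\varepsilon_n$.

Take a union bound over $j,k,s$. By symmetry, assume $\beta_j\ge\beta_k$. Then $\beta_*=\min_{i\ne j}\beta_i$, so $r_s$, $\varepsilon_n$ and $W$ are determined by the coordinates other than $(\alpha_j,\beta_j)$.

Given those coordinates, $\beta_j$ lies in a set of length $CW\varepsilon_n$. Given also $\beta_j$, inequality (13) confines $\alpha_j$ to a set of length $CW\varepsilon_n$. The minimum of $L-1$ uniform shapes has density proportional to $(B-t)^{L-2}$, and $W^2$ is integrable over the weights. The prior mass is therefore at most
$$C\int_b^B(B-t)^{L-2}(\log n)^{-2/\max(t,1)}\,dt.$$
Since $B>1$, we have $2/\max(t,1)\ge2/B+c(B-t)$ on $[b,B]$. The last display is thus at most
$$C(\log n)^{-2/B}\int_0^\infty z^{L-2}e^{-cz\log\log n}\,dz=C'(\log n)^{-2/B}(\log\log n)^{-(L-1)}.$$
Adding the irregular parameters and applying (5) completes the proof. ∎

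### A.10 Proof of Corollary 1

Inequalities (3) and (5) hold for any prior. For each $B>1$, the density of $\Pi$ is bounded below on the compact set from Lemma 3. Hence
$$\mathcal E_n\ge c_B(\log n)^{-2/B}(\log\log n)^{-(L-1)}$$
for large $n$. Choosing $B>\max(1,2/s)$ proves the divergence.

By Lemma 2(a) of Maeda et al., the density ratio is non-monotone for Lebesgue-almost every parameter. Each such parameter is eventually visible. Dominated convergence and (5) give $\mathcal E_n\to0$. ∎

### A.11 Proof of Corollary 2

By Lemma 3 and the upper bounds, $\Pi(n\text{-hidden})\ge c\,\mathcal E_n$. So for each large $n$ there is a hidden $\theta$ under which $\psi_n$ says $Y\to X$ with probability at least $3/4$. Let $(p^{(n)},f^{(n)})$ be the density and mechanism of its imitation from Lemma 4. Under that law, $\psi_n$ errs with probability at least $3/4-1/\log n\ge1/2$.

Choose large $n_1<n_2<\cdots$ with $\gamma_{n_s}\le4^{-s}/2$. Draw two independent indices $U,U'$, each equal to $s\ge1$ with probability $2^{-s}$. Use the density $p^{(n_U)}$, the mechanism $f^{(n_{U'})}$ and the uniform noise.

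Every resulting law lies in $\mathcal T$, by the support argument in A.4. The event $U=U'=s$ has probability $4^{-s}$. The average error at $n_s$ is therefore at least $4^{-s}/2\ge\gamma_{n_s}$. ∎

### A.12 Proof of Theorem 3

The lower bounds follow from Lemmas 3 and 4, after relabelling the classes.

To prove (4), fix the noise vector, so that each $Z_s$ is monotone in $x$. Suppose the outcome is $y$ at $x_1$ and $x_3$, but $y'\ne y$ at $x_2$. The indicator separating $y$ from $y'$ would then change value twice, which is impossible. A union bound over the two events $\{Y\ne y\text{ at }x_1\}$ and $\{Y\ne y\text{ at }x_3\}$ gives (4).

Form the block intervals of Algorithm 1 for each indicator $\mathbb I[Y\ne y]$. Return $Y\to X$ if, for some $y$ and blocks $G_1<G_2<G_3$, the lower endpoint for $G_2$ exceeds the sum of the upper endpoints for $G_1$ and $G_3$. Averaging (4) over the three blocks shows that the error on $\mathcal T$ is at most $2Kn^{-2}$.

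Now let $\theta$ be regular, and fix $r$ as in Lemma 1. Let $y$ be the class that minimizes $H^y(r)$, and merge all other classes. If (2) fails for this binary problem, the proof of Lemma 1 gives (8). This violates (4) by at least
$$(\tfrac12-2e^{-2})e^{-V}\ge cn^{-1/20}$$
on three intervals, each of probability at least $n^{-1/3}$. As in A.5, with probability $1-O(n^{-2})$ all block intervals cover their averages and these three have radii $O(n^{-1/3}\sqrt{\log n})$. The rule is then correct.

The remaining regular parameters have, at every such radius, two distinct components with $|\log(H_j/H_k)|\le CW\varepsilon_n$. For free shapes, this is the only property used in A.9. For fixed shapes, it confines $\alpha_j$ to a set of length $CW\varepsilon_n$, which gives prior mass $O((\log n)^{-1/\beta_*})$. ∎

### A.13 Proof of Proposition 1

Index the components by their classes, with means $\mu_y$ and standard deviations $\sigma_y$. Put $\delta=\mu_1-\mu_0$ and $\Delta=|\sigma_0-\sigma_1|$. The log odds is quadratic, and its turning point $x^*$ satisfies
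$$z_y:=\frac{x^*-\mu_y}{\sigma_y}=\frac{\delta\,\sigma_y}{\sigma_0^2-\sigma_1^2}.$$
The two values $z_y$ have the same sign. Since $\sigma_y\ge\frac12$, they satisfy $|z_y|\ge|\delta|/(2\Delta(1+\Delta))$.

Let $A=\{\Delta\le|\delta|/(2t+4)\}$. Since $|\delta|\le4$, on $A$ we have
$$2\Delta(1+\Delta)\le|\delta|\frac{t+4}{(t+2)^2}\le\frac{|\delta|}t,$$
so $|z_y|\ge t$. By Mills' inequality, the mass beyond $x^*$ is strictly less than $1/(nt\sqrt{2\pi})$. Hence $\eta$ is monotone on a compact interval $I$ with $nP_\theta(X\notin I)\le1/(t\sqrt{2\pi})$.

We have $\Pi(\Delta\le d)=\frac43d-\frac49d^2$ for $d\le\frac32$. Also $E|\delta|=\frac43$ and $E\delta^2=\frac83$. Therefore
$$\Pi(A)=\frac8{9(t+2)}-\frac8{27(t+2)^2}\ge\frac8{9(t+3)},$$
and (9) proves the bound.

Finally, $\alpha_y=\sqrt2\,\sigma_y$, and equal scales always give a monotone ratio. The constant in Theorem 1(a) is thus $\frac43\cdot\frac1{1.5\sqrt2}=\frac8{9\sqrt2}$, so $\mathcal E_n\sim8/(9t)$. ∎
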